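# Identifying Languages From a Single Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Angluin proved that random positive examples give a language learner no more power than coin tosses, provided the learner must succeed under every distribution. We construct one fixed distribution for which this already holds, at every probability of success. We also determine how much computational power it takes to produce such a distribution, and prove two versions of the result for computable distributions.

## 1 Introduction

Gold [11] showed that few classes of languages can be identified in the limit from text, that is, from positive examples in arbitrary order. Angluin [2] asked which assumptions make randomly drawn examples more useful than text, and gave two answers. If the learner must cope with every distribution on the target language, then the classes identifiable with probability $p$ are exactly those that a coin-tossing machine identifies from text with probability $p$. If the distribution comes from a uniformly computable list, then the distribution itself can be identified.

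Both answers have been developed further. Jain and Sharma [12] showed that the threshold $2/3$, above which Pitt [17] had proved coins to be useless, is sharp. Kalavasis, Mehrotra, and Velegkas [13] showed that a countable class is identifiable from random examples either at an essentially exponential rate or at no rate at all. Charikar, Pabbaraju, and Tewari [6] extended this to learners that output lists. In these negative results, as in Angluin's, the distribution may be chosen after the learner. On the other side, Vitányi and Chater [19] identified further lists of distributions, and Bienvenu, Figueira, Monin, and Shen [3] showed that the class of all computable measures on binary sequences cannot be identified.

Suppose instead that a distribution $D$ on all possible examples is fixed once and for all, and that examples are drawn from $D$ conditioned on the target language. The learner may be designed for this particular $D$. One expects this to help, because a long absence becomes evidence of non-membership; Panigrahi, Wei, and Zhang [16] exploit the same effect for a fixed order of presentation. Indeed, every computable $D$ makes all the context-sensitive languages identifiable.

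Our main result, Theorem 4, is that fixing the distribution need not help at all. There is a single distribution $U$, computable in the limit, such that Angluin's theorem remains true when "every distribution" is replaced by "$U$ conditioned on the target". The same $U$ serves for all classes, all machines, and all $p$, and it serves even if the conjectures need only converge in probability.

We call such a distribution *hard*. Section 5 shows that every hard distribution is computable in the limit and that none is computable. In particular, there are only countably many. An oracle below the halting problem computes one exactly when it is array noncomputable. For behaviorally correct identification, no distribution is hard.

Section 4 gives two further strengthenings of Angluin's theorem that involve only computable distributions. For rational $p$, it is enough that the learner succeed under all computable distributions. For every $p$, any one computable distribution is enough if the error must decrease exponentially, and the exponential rate is the exact threshold for this.

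The methods have several sources. Locking sequences are due to Blum and Blum [4], as is the fact that recursive texts are as difficult as arbitrary texts for deterministic learners. Gasarch and Pleszkoch [10] showed that 1-generic oracles below the halting problem do not help to identify functions, and Slaman and Solovay [18] proved the converse (see also [8]). These are the closest precedents for the construction of $U$. Our distribution must be useless as an oracle and must also conceal the complement of every recursively enumerable language. Li and Vitányi [14] found a distribution that is complete for a family of distributions in Valiant's model. Their argument bounds prediction error by domination, which does not apply to exact identification.

## 2 Preliminaries

### 2.1 Languages and texts

Let $N$ be the set of natural numbers, $\phi_0,\phi_1,\ldots$ an acceptable numbering of the partial recursive functions, $W_e$ the domain of $\phi_e$, and $K$ the halting problem. A *language* is a recursively enumerable (r.e.) subset of $N$. We write
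$$\mathrm{Ind}(L)=\{e: W_e=L\},\qquad X\oplus Y=\{2x:x\in X\}\cup\{2y+1:y\in Y\}.$$

A *string* is a finite sequence over $N\cup\{*\}$. It is an *$L$-string* if its entries lie in $L\cup\{*\}$. The *content* of a finite or infinite sequence is the set of numbers occurring in it. We write $\sigma\sqsubseteq\tau$ if $\tau$ extends or equals $\sigma$.

A *text* for $L$ is an infinite sequence $T$ over $N\cup\{*\}$ with content $L$. Its initial segment of length $n$ is $T[n]$. For a finite or infinite sequence $\sigma$, we obtain $\sigma^L$ by replacing each number outside $L$ with $*$.

### 2.2 Inductive inference machines

A *machine* is a total recursive function $M$ that maps a string of length $n$, together with $n$ coin tosses, to a conjecture in $N$. It is *deterministic* if it ignores the coins. For an infinite coin tape $b$, let $M^b$ be the resulting function of the string alone. Coins are fair and independent of the examples.

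The machines of [2] are put in this form by reporting the last conjecture made within $n$ steps, or $0$ if there is none. This changes none of the classes below.

### 2.3 Probability distributions

A distribution on $N\cup\{*\}$ is *admissible* for $L$ if the numbers of positive probability are exactly the elements of $L$. A distribution $D$ on $N$ is *complete* if $D(x)>0$ for all $x$. For complete $D$, let $D_L$ be $D$ conditioned on $L$, and let $D_\emptyset$ be concentrated on $*$. Then $D_L$ is admissible for $L$, and $D_L(x)\ge D(x)$ for $x\in L$.

A real number or a distribution is *computable in* $A$ if an algorithm with oracle $A$ approximates its values to any requested accuracy. It is *computable* if no oracle is needed, and *limit computable* if it is computable in $K$.

Following [2], we associate with a text $T=t_0,t_1,\ldots$ the distribution
$$\Delta_T(z)=\sum_{i:\,t_i=z}2^{-i-1}.$$
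It is admissible for the content of $T$ and computable in $T$.

When $M$ receives independent examples from a distribution $E$, its $n$th conjecture is a random variable $M_n$. We write $\Pr_E$ for the corresponding probabilities.

### 2.4 Criteria of identification

A run *identifies* $L$ if its conjectures converge to an element of $\mathrm{Ind}(L)$. A class $C$ belongs to

- $TXTEX$ if some deterministic machine identifies each $L\in C$ on every text for $L$;
- $TXTEX_{prob(p)}$ if some machine does so with probability at least $p$ on every text for $L$;
- $TXTEX_{draw(p)}$ if some deterministic machine does so with probability at least $p$ under every distribution admissible for $L$;
- $TXTEX_{D(p)}$, for a complete $D$, if some machine does so with probability at least $p$ under $D_L$.

A run *BC-identifies* $L$ if all but finitely many of its conjectures lie in $\mathrm{Ind}(L)$. The $TXTBC$ classes are defined from this notion in the same way. We use the following known results.

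**Theorem 1** (Angluin [2, Theorem 9]) *$TXTEX_{draw(p)}=TXTEX_{prob(p)}$ whenever $0\le p\le 1$.*

**Theorem 2** (Pitt [17]) *If $p>2/3$ then $TXTEX_{prob(p)}=TXTEX$. If $p>1/2$ then $TXTBC_{prob(p)}=TXTBC$.*

**Lemma 3** ([4] for (a); [1, 5, 11] for (b))

*(a) If a function from strings to $N$ converges on every text for $L$, then it is constant on the $L$-strings extending some $L$-string.*

*(b) Suppose $L\in C$, and every finite subset of $L$ is contained in some $L'\in C$ with $L'\subsetneq L$. Then $C\notin TXTBC$, and hence $C\notin TXTEX$.*

From Theorem 1 we need only the inclusion $TXTEX_{prob(p)}\subseteq TXTEX_{draw(p)}$, in which the examples simulate coins. It is the opposite inclusion that we strengthen.

Two more criteria will be useful. A machine $M$ *weakly identifies* $L$ *with probability* $p$ *from* $E$ if
$$\sum_{e\in \mathrm{Ind}(L)}\ \liminf_{n}\ \Pr_E[M_n=e]\ \ge\ p .$$
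By Fatou's lemma, this follows from identification with probability at least $p$. It also holds if $M_n$ merely converges in probability to a correct index.

A machine $M$ *strongly identifies* $L$ *with probability* $p$ if, for every $b$ in a set of coin tapes of measure at least $p$, there is one $e\in\mathrm{Ind}(L)$ to which $M^b$ converges on every text for $L$. Such a machine succeeds even when the text is chosen by an adversary who has seen the whole coin tape.

## 3 The fixed-distribution case

Our main theorem is as follows.

**Theorem 4** *There is a limit computable complete distribution $U$ such that, for every $p\in[0,1]$ and every class $C$ of languages, the following are equivalent.*

*(a) Some machine weakly identifies each $L\in C$ with probability $p$ from $U_L$.*

*(b) $C\in TXTEX_{U(p)}$.*

*(c) $C\in TXTEX_{draw(p)}$.*

*(d) $C\in TXTEX_{prob(p)}$.*

*(e) Some machine strongly identifies each $L\in C$ with probability $p$.*

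The substance is that (a) implies (e). We choose $U$ so that every strict lower bound on the limiting probability of a conjecture has a finite certificate. These certificates can be recognized in the limit from any text. A new machine then divides its coin tapes among the conjectures in the certified proportions.

### 3.1 Locks

For $w:N\to[0,\infty)$, write $w(I)=\sum_{e\in I}w(e)$ and $|w|=w(N)$. A *vector* is such a function with finite support and rational values. Inequalities and suprema of these functions are taken coordinatewise.

**Lemma 5** *For each machine $M$ there is a recursive map from strings $\tau$ to vectors $\mu_\tau$, with $|\mu_\tau|\le1$, such that for every text $T$ and every $e$,*
$$\mu_T(e):=\liminf_n\mu_{T[n]}(e)=\liminf_n\Pr_{\Delta_T}[M_n=e].$$
*Moreover, $|\mu_T|\le 1$.*

*Proof.* Let $\tau=t_0,\ldots,t_{n-1}$. Draw $n$ coins and $n$ independent positions $i_1,\ldots,i_n$, where position $i\in N$ has probability $2^{-i-1}$. Let $\mu_\tau(e)$ be the probability that all the positions are below $n$ and $M$ outputs $e$ on $t_{i_1},\ldots,t_{i_n}$. This is a finite sum of rationals, computable from $\tau$.

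Some position is at least $n$ with probability at most $n2^{-n}$. Hence $\mu_{T[n]}(e)$ is within $n2^{-n}$ of $\Pr_{\Delta_T}[M_n=e]$. The last assertion follows from Fatou's lemma. □

Fix such a map $\mu$. An *$L$-lock* is a pair $(\sigma,r)$, consisting of an $L$-string and a vector, such that
$$\mu_\tau\ge r\quad\text{for every $L$-string }\tau\sqsupseteq\sigma .$$
Every lock has $|r|\le 1$. Let $Z_L$ be the oracle that answers questions of three kinds: whether $x\in K$, whether $x\in L$, and whether $(\sigma,r)$ is an $L$-lock.

The next lemma adapts the usual way of sampling from a semimeasure that is enumerated from below. Muchnik [15] related such semimeasures to lower limits of frequencies.

**Lemma 6** *Suppose there is one algorithm that, given the oracle $Z_L$ for any $L\in C$, prints vectors $r_0,r_1,\ldots$ whose supremum $w_L$ satisfies*
$$|w_L|\le1\quad\text{and}\quad w_L(\mathrm{Ind}(L))\ge p.$$
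*Then some machine strongly identifies each $L\in C$ with probability $p$.*

*Proof.* After reading $t$ entries of a text for $L$, with content $F$, we guess the oracle's answers as follows.

- Guess $x\in K$ if $x$ is enumerated into $K$ within $t$ steps.
- Guess $x\in L$ if $x\in F$.
- Guess that $(\sigma,r)$ is a lock if $\sigma$ is an $F$-string and $\mu_\tau\ge r$ for all $F$-strings $\tau\sqsupseteq\sigma$ of length at most $t$.

For each fixed question, the guess is correct for all large $t$.

By taking running maxima, we may assume that $r_0\le r_1\le\cdots$ under any oracle. Put $r_{-1}=0$. Starting at $0$, lay out adjacent open intervals, one of length $r_k(e)-r_{k-1}(e)$ and with label $e$ for each pair $(k,e)$ for which this length is positive. Order them first by $k$ and then by $e$. Under the true oracle the intervals lie in $[0,1]$, and those labelled $e$ have total length $w_L(e)$.

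The new machine regards its coin tape as the binary expansion of a real $u\in[0,1]$. At time $t$ it runs the algorithm for $t$ steps with the guessed answers and lays out the resulting intervals. It outputs the label of the interval containing the $t$-digit truncation of $u$, or $0$ if there is no such interval.

Suppose $u$ lies in a true interval with label $e$. This interval and its predecessors depend on a finite computation with finitely many questions. On any text for $L$ they are therefore laid out correctly for all large $t$. Since the interval is open, it eventually contains the truncations of $u$. So the machine converges to $e$ on every text for $L$. The true intervals with labels in $\mathrm{Ind}(L)$ have total length at least $p$. □

### 3.2 Generic texts

A text $T$ for $L$ is *generic* if, for every r.e. set $V$ of strings, some initial segment of $T$ either belongs to $V$ or is extended by no $L$-string in $V$. Along a generic text, locks account for all of the limiting probability.

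**Lemma 7** *If $T$ is a generic text for $L$, then*
$$\mu_T=\sup\{r: (T[m],r)\text{ is an $L$-lock for some }m\}.$$

*Proof.* If $(T[m],r)$ is a lock, then $\mu_{T[n]}\ge r$ for all $n\ge m$, so $\mu_T\ge r$.

Conversely, let $q$ be rational with $0\le q<\mu_T(e)$. Choose $n_0$ such that $\mu_{T[n]}(e)\ge q$ for all $n\ge n_0$. Let $V$ be the recursive set of strings $\tau$ of length at least $n_0$ with $\mu_\tau(e)<q$. No initial segment of $T$ lies in $V$. Hence some $T[m]$ is extended by no $L$-string in $V$, and we may take $m\ge n_0$. Then $T[m]$ forms a lock with the vector that is $q$ at $e$ and zero elsewhere. □

A text $G$ for $N$ is *hereditarily generic* if $G^L$ is a generic text for $L$, for every language $L$.

**Lemma 8** *Some hereditarily generic text is recursive in $K$.*

*Proof.* Let $V_0,V_1,\ldots$ be the standard enumeration of the r.e. sets of strings, and let $\gamma_0$ be empty. At stage $k=\langle e,j\rangle$, use $K$ to compute $\sigma=\gamma_k^{W_e}$. Then ask $K$ whether there is a $W_e$-string $\rho$ with $\sigma\rho\in V_j$. If there is, find one; otherwise let $\rho$ be empty. Let $\gamma_{k+1}$ be $\gamma_k\rho$ followed by the number $k$.

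The union $G$ of the $\gamma_k$ is a text for $N$. If the answer at stage $\langle e,j\rangle$ was yes, then $G^{W_e}$ begins with $\sigma\rho\in V_j$. If it was no, then $G^{W_e}$ begins with $\sigma$, which no $W_e$-string in $V_j$ extends. □

### 3.3 Proof of Theorem 4

Let $G$ be any hereditarily generic text recursive in $K$, and let $U$ be $\Delta_G$ conditioned on $N$. Then $U$ is complete and computable in $G$. For nonempty $L$, the distribution $U_L$ equals $\Delta_{G^L}$ conditioned on $N$.

Statement (e) implies (d) directly, and (d) implies (c) by Theorem 1. Statement (c) implies (b) because $U_L$ is admissible for $L$, and (b) implies (a) by Fatou's lemma.

Now let $M$ witness (a). Define a machine $M'$ that deletes the $*$'s from its input and applies $M$ to the remaining $m$ examples and the first $m$ coins. If $m=0$, it outputs a fixed index for $\emptyset$.

Let $L\ne\emptyset$, and draw $n$ examples from $\Delta_{G^L}$. The number $m$ that remain tends to infinity in probability. Given $m$, they are independent with distribution $U_L$. Hence, for every $e$,
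$$\liminf_n\Pr_{\Delta_{G^L}}[M'_n=e]\ \ge\ \liminf_m\Pr_{U_L}[M_m=e].$$
Let $\mu$ be the map that Lemma 5 assigns to $M'$. It follows that
$$\mu_{G^L}(\mathrm{Ind}(L))\ge p$$
for every nonempty $L\in C$. The same holds for $L=\emptyset$ by the definition of $M'$.

With the oracle $Z_L$ we can compute $G$, by questions about $K$, and then $G^L$, by questions about $L$. We can therefore print all vectors $r$ such that $(G^L[m],r)$ is an $L$-lock for some $m$. By Lemma 7 their supremum is $\mu_{G^L}$, whose total mass is at most $1$. Lemma 6 gives (e). □

Combining this with Theorem 2, we obtain:

**Corollary 9** *If $p>2/3$, then $TXTEX_{U(p)}=TXTEX$.*

## 4 Computable distributions

We now consider what can be proved without a noncomputable distribution.

### 4.1 All computable distributions

The positive theorem of [2] assumes a uniformly computable list of distributions. If computability is kept and only the uniformity is dropped, the whole advantage over text disappears.

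**Theorem 10** *Let $p\in[0,1]$ be limit computable, for instance rational. Suppose $M$ weakly identifies each $L\in C$ with probability $p$ from every computable distribution admissible for $L$. Then $C\in TXTEX_{prob(p)}$.*

Let $\mu$ be the map that Lemma 5 assigns to $M$. If $T$ is a recursive text for $L\in C$, then $\Delta_T$ is computable and admissible for $L$, so
$$\mu_T(\mathrm{Ind}(L))\ge p. \tag{1}$$
We first show that a lock with too little correct mass can be enlarged.

**Lemma 11** *Let $L\in C$, let $(\sigma,r)$ be an $L$-lock, and let $\delta>0$ be a rational with $r(\mathrm{Ind}(L))+\delta<p$. Then there is an $L$-lock $(\sigma',r')$ with $\sigma'\sqsupseteq\sigma$, $r'\ge r$, and $|r'|\ge|r|+\delta$.*

*Proof.* Suppose not. Make a recursive list of the vectors $r'\ge r$ with $|r'|\ge|r|+\delta$, in which each occurs infinitely often. Fix a recursive text for $L$.

We build a text $T$ in steps, starting from $\sigma$. At each step, append the next entry of the fixed text, obtaining a string $\tau$, and take the next vector $r'$ on the list. Since $(\tau,r')$ is not a lock, some $L$-string $\tau'\sqsupseteq\tau$ has $\mu_{\tau'}\not\ge r'$. Because $L$ is r.e., a search finds one, and we continue from it.

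The result is a recursive text $T$ for $L$. For each listed $r'$, the inequality $\mu_{T[n]}\ge r'$ fails for infinitely many $n$.

Since $T$ extends $\sigma$, we have $\mu_T\ge r$. By (1),
$$|\mu_T|-|r|\ \ge\ \mu_T(\mathrm{Ind}(L))-r(\mathrm{Ind}(L))\ >\ \delta .$$
So some listed $r'$ satisfies, for each $e$, either $r'(e)=r(e)$ or $r'(e)<\mu_T(e)$. As $r'$ has finite support, $\mu_{T[n]}\ge r'$ for all large $n$. This is a contradiction. □

*Proof of Theorem 10.* The oracle $Z_L$ does not tell us whether a larger lock exists. We search for one only when enough conjectures have been refuted for Lemma 11 to guarantee success.

Using $K$, compute rationals $p_k\le p$ tending to $p$. Let
$$I_k=\{e: W_e\text{ and }L\text{ agree below }k\}.$$
These sets are uniformly decidable from $Z_L$. They decrease, and their intersection is $\mathrm{Ind}(L)$.

Start with the lock $(\sigma_0,r_0)$ consisting of the empty string and the zero vector. Given the lock $(\sigma_k,r_k)$, compute
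$$d_k=p_k-r_k(I_k).$$
If $d_k\le0$, keep the same lock. If $d_k>0$, search for a lock $(\sigma_{k+1},r_{k+1})$ with
$$\sigma_{k+1}\sqsupseteq\sigma_k,\qquad r_{k+1}\ge r_k,\qquad |r_{k+1}|\ge|r_k|+d_k/2.$$
The search succeeds by Lemma 11, because $r_k(\mathrm{Ind}(L))+d_k/2<p_k\le p$.

Let $w=\sup_k r_k$. All locks have mass at most $1$, so $|w|\le1$ and $\sum_k\max(d_k,0)\le2$. In particular, $\limsup_k d_k\le0$. Therefore
$$w(\mathrm{Ind}(L))=\lim_k w(I_k)\ \ge\ \liminf_k\,(p_k-d_k)\ \ge\ p .$$
Lemma 6 completes the proof. □

For an arbitrary real $p$, the hypothesis of Theorem 10 thus gives $C\in TXTEX_{prob(p')}$ for every $p'<p$.

### 4.2 One computable distribution

Say that $M^b$ identifies $L$ *exponentially fast* from $E$ if there are $e\in\mathrm{Ind}(L)$, $a>0$, and $0<\theta<1$ such that
$$\Pr_E[M^b_n\ne e]\le a\theta^n\quad\text{for all }n.$$
The index and the constants may depend on $L$ and $b$. Under this requirement, every computable distribution is as difficult as text.

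**Theorem 12** *Let $D$ be any computable complete distribution, and let $p\in[0,1]$. Then $C\in TXTEX_{prob(p)}$ if and only if there is a machine $M$ such that, for each $L\in C$ and all $b$ in a set of measure at least $p$, $M^b$ identifies $L$ exponentially fast from $D_L$.*

*Proof.* Given $M$, define a machine $P$ as follows. Let its input have length $n$ and content $F$. If $F=\emptyset$, output a fixed index for $\emptyset$. Otherwise, $M^b$ has finitely many possible outputs on $n$ examples from $D_F$. Estimate the probability of each to within $1/8$, and output one with the largest estimate. This uses only the first $n$ coins.

The machine $P$ identifies $\emptyset$. Let $L\neq\emptyset$, and suppose $M^b$ identifies $L$ exponentially fast from $D_L$, with parameters $e,a,\theta$. Choose a finite $F_0\subseteq L$ with $D_L(F_0)>\theta$.

For finite $F$ with $F_0\subseteq F\subseteq L$, a sample from $D_F$ is a sample from $D_L$ conditioned on lying entirely in $F$. Thus
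$$\Pr_{D_F}[M^b_n\ne e]\ \le\ \frac{\Pr_{D_L}[M^b_n\ne e]}{D_L(F)^n}\ \le\ a\left(\frac{\theta}{D_L(F_0)}\right)^n .$$
The right side does not depend on $F$ and is eventually below $1/4$. So $P^b$ converges to $e$ on every text for $L$. Hence $C\in TXTEX_{prob(p)}$.

Conversely, let $C\in TXTEX_{prob(p)}$. By Theorem 4, some machine $P$ strongly identifies each $L\in C$ with probability $p$. We apply the standard search for a locking sequence, as in Fulk [9].

Fix a recursive enumeration of all strings. On $n$ examples with content $F$, let $M^b$ look among the first $n$ strings for the first $F$-string $\sigma$, of length at most $n$, such that
$$P^b(\tau)=P^b(\sigma)\quad\text{for all $F$-strings }\tau\sqsupseteq\sigma\text{ of length at most }n.$$
It outputs $P^b(\sigma)$, or $0$ if there is no such $\sigma$.

Suppose $P^b$ converges to $e\in\mathrm{Ind}(L)$ on all texts for $L$. By Lemma 3(a), there is a first $L$-string $\sigma^*$ such that $P^b$ is constant on the $L$-strings extending it. The constant is $e$, since $\sigma^*$ extends to a text for $L$. For each earlier $L$-string, choose an $L$-string extending it on which $P^b$ takes a different value. Let $S$ be the finite set of numbers occurring in $\sigma^*$ or in these extensions.

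For large $n$, $M^b$ outputs $e$ whenever $S\subseteq F\subseteq L$. Its error probability is then at most $\sum_{x\in S}(1-D(x))^n$, which decreases exponentially. □

The exponential rate cannot be relaxed.

**Example 13** *Let $D$ be computable and complete, and let $g:N\to N$ be recursive with $g(n)/n\to0$. Suppose $C$ is identifiable in the limit from initial segments of characteristic functions, as the context-sensitive languages are [11]. Then some deterministic machine, for each $L\in C$, outputs a fixed index for $L$ under $D_L$ with error probability at most $2^{-g(n)}$ for all large $n$.*

To see this, compute rationals $\ell(x)$ with $0<\ell(x)\le D(x)$. Let $m(n)$ be the largest $m\le n$ with
$$\sum_{x<m}(1-\ell(x))^n\le2^{-g(n)}.$$
Since $g(n)/n\to0$, we have $m(n)\to\infty$. With probability at least $1-2^{-g(n)}$, the content of $n$ examples agrees with $L$ below $m(n)$. It suffices to pass this segment of its characteristic function to the given learner.

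## 5 Which distributions are hard

A complete distribution $D$ is *hard* if $TXTEX_{D(p)}=TXTEX_{prob(p)}$ for all $p$. By Theorem 2, a hard $D$ satisfies $TXTEX_{D(1)}=TXTEX$.

Write $f\le_{wtt}K$ if $f$ is computed from $K$ with a recursive bound on the size of the queries. Following Downey, Jockusch, and Stob [7], a set $A$ is *array noncomputable* if for every $f\le_{wtt}K$ there is $g\le_T A$ with $g(n)\ge f(n)$ for infinitely many $n$. Otherwise $A$ is *array computable*. Recursive sets are array computable: take $f(n)$ to exceed every defined value $\phi_i(n)$ with $i\le n$.

**Theorem 14** *Every hard distribution is limit computable, and none is computable. For $A\le_T K$, some hard distribution is computable in $A$ if and only if $A$ is array noncomputable.*

The proof consists of three lemmas. The first is an analogue, for distributions and positive data, of the fact that an oracle not recursive in $K$ always helps a learner [8, 18]. We give a direct argument.

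### 5.1 Distributions that are not limit computable

**Lemma 15** *If $D$ is complete and not limit computable, then $TXTEX_{D(1)}\not\subseteq TXTBC$.*

*Proof.* Let $E_0$ be the set of even numbers, and let $E_1$ be the set of odd numbers together with $0$. Then
$$\frac1{D(0)}=\frac1{D_{E_0}(0)}+\frac1{D_{E_1}(0)}-1,\qquad D(x)=D(0)\,\frac{D_{E_i}(x)}{D_{E_i}(0)}\quad(x\in E_i).$$
So $D_E$ is not limit computable for some $E\in\{E_0,E_1\}$.

Call a pair $c=(x,q)$, with $x\in E$ and $q$ rational, a *query*. The set $Q$ of queries with $D_E(x)>q$ is not recursive in $K$. By Post's theorem, either $Q$ or its complement among the queries is not $\Pi_2$. Call that set $R$.

If $L\supseteq E$, then examples from $D_L$ decide each query in the limit with probability $1$. Indeed, the examples that fall in $E$ are independent with distribution $D_E$. After $m$ of them, guess $(x,q)\in Q$ if the frequency of $x$ exceeds $q+m^{-1/3}$. By Hoeffding's inequality and the Borel–Cantelli lemma, this frequency is almost surely within $m^{-1/3}$ of $D_E(x)$ for all large $m$. Hence the guess is eventually correct.

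Partition $N-E$ into uniformly recursive infinite sets $B_{c,i}$, one for each query $c$ and each $i\in N$. For each pair $(c,i)$, write $B=B_{c,i}$ and run the following construction.

Let $\sigma_0$ consist of the single entry $\min B$, and let $X_0=\emptyset$. At stage $k$, put $A_k=(E\cup B)-X_k$. Search for an $A_k$-string $\tau\sqsupseteq\sigma_k$ and a number $y\in B$, not occurring in $\tau$, such that $\phi_i(\tau)$ is defined and $y\in W_{\phi_i(\tau)}$. If they are found, let $X_{k+1}=X_k\cup\{y\}$, and let $\sigma_{k+1}$ be $\tau$ followed by the $k$th element of $E$, counting from $0$.

If the search at some stage $k$ never ends, say that $(c,i)$ *sticks*, and put $L_{c,i}=A_k$. Otherwise let $L_{c,i}$ be the content of $\bigcup_k\sigma_k$. In both cases $L_{c,i}$ is the union of $E$ and a nonempty subset of $B$.

The function $\phi_i$ fails to BC-identify $L_{c,i}$ on some text. If $(c,i)$ sticks at stage $k$, then $\phi_i$ is correct on no $A_k$-string extending $\sigma_k$, because $A_k\cap B$ is infinite. Otherwise, on the text $\bigcup_k\sigma_k$, each stage exhibits a new position at which the conjecture contains a number $y\notin L_{c,i}$.

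Let $C$ consist of those $L_{c,i}$ for which
$$c\in R\iff (c,i)\text{ sticks}.$$
Then $C\in TXTEX_{D(1)}$. The learner reads $(c,i)$ from the first example outside $E$ and decides in the limit whether $c\in R$. While its guess is yes, it outputs a canonical index for $A_k$, where $k$ is the stage that the construction has reached so far. While its guess is no, it outputs a fixed index for the content of $\bigcup_k\sigma_k$.

Suppose the deterministic machine $\phi_i$ witnessed $C\in TXTBC$. Then no $L_{c,i}$ with this $i$ would belong to $C$. Thus, for every $c$, we would have $c\in R$ exactly when every stage of the construction $(c,i)$ ends. This would make $R$ a $\Pi_2$ set, a contradiction. □

### 5.2 Array computability

A distribution may also fail to be hard because it shows its examples too promptly. In the next proof, the learner uses each known piece of $K$ to compute how long to wait for the following piece.

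**Lemma 16** *If a complete $D$ is computable in an array computable set $A$, then $TXTEX_{D(1)}\not\subseteq TXTBC$.*

*Proof.* Let $C=\{K\oplus X: X\text{ is finite or }X=N\}$. By Lemma 3(b), $C\notin TXTBC$.

Choose $f\le_{wtt}K$ that eventually exceeds every function recursive in $A$. Write $f=\Phi^K$, where the computation on input $m$ queries only numbers below $u(m)$. We take $u$ recursive and increasing, with $u(m)>m$.

From $A$ compute rationals $\ell(x)$ with $0<\ell(x)\le D(x)$. Let $g(m)$ be the least $n$ with
$$\sum_{x<2u(m+1)}(1-\ell(x))^n\le2^{-m}.$$
Then $g(m)<f(m)$ for all large $m$. By the Borel–Cantelli lemma, under $D_L$ there is almost surely an $m_0$ such that, for all $m\ge m_0$,
$$\text{every element of $L$ below $2u(m+1)$ is among the first $f(m)$ examples.}\tag{2}$$

After $n$ examples, with content $Y_n\oplus X_n$, the learner finds the least $x\notin X_n$. It tests whether, for every $m\le x$, the computation $\Phi^{Y_n}(m)$ halts within $n$ steps with a value at most $n$. If so, it outputs a canonical index for $K\oplus X_n$. If not, it outputs a fixed index for $K\oplus N$.

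Let $L=K\oplus X$. Almost surely the examples form a text for $L$ and satisfy (2) for some $m_0$. Assume both.

If $X$ is finite, then eventually $X_n=X$, the number $x$ is constant, and $Y_n$ agrees with $K$ below $u(x)$. So the test succeeds for all large $n$.

If $X=N$, take $n$ so large that $x\ge m_0$ and $Y_n$ agrees with $K$ below $u(m_0)$. Suppose the test succeeds. If $m_0\le m\le x$ and $Y_n$ agrees with $K$ below $u(m)$, then $f(m)=\Phi^{Y_n}(m)\le n$. By (2), all elements of $L$ below $2u(m+1)$ have appeared, so $Y_n$ agrees with $K$ below $u(m+1)$. By induction, all elements of $L$ below $2u(x+1)$ have appeared. One of them is $2x+1$, contrary to $x\notin X_n$. So the test fails for all large $n$.

In both cases the learner converges to an index for $L$. □

**Lemma 17** *Every array noncomputable set computes a hereditarily generic text.*

The proof is given in the Appendix.

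*Proof of Theorem 14.* By Lemma 15, every hard distribution is limit computable. By Lemma 16, none is computable in an array computable set, and in particular none is computable.

If $A\le_T K$ is array noncomputable, Lemma 17 gives a hereditarily generic text $G\le_T A\le_T K$. The argument of Section 3.3 applies to this $G$ and yields a hard distribution computable in $A$. □

### 5.3 Behaviorally correct identification

Angluin observed that Theorem 1 also holds for BC-identification. Theorem 4 has no such analogue.

**Theorem 18** *For every complete distribution $D$, $TXTBC_{D(1)}\not\subseteq TXTBC_{prob(1)}$.*

*Proof.* By Theorem 2, $TXTBC_{prob(1)}=TXTBC$. By Lemma 15 we may therefore assume that $D$ is limit computable. Let $C$ consist of $N$ and the finite sets. By Lemma 3(b), $C\notin TXTBC$.

Choose $h\le_T K$ with $(1-D(x))^{h(x)}\le2^{-x}$. Write $h(x)=\lim_s h(x,s)$, where $h(x,s)$ is recursive and integer-valued.

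After $n$ examples with content $F$, let $x$ be the least number not in $F$. Conjecture a program that enumerates $F$, and also enumerates all of $N$ if it finds an $s$ with $h(x,s)>n$. (Such self-correcting conjectures are familiar from BC-identification of languages; compare [5].)

If $L$ is finite, then almost surely $F$ is eventually $L$, and $x$ is eventually constant. Since $\max_s h(x,s)$ is finite, all late conjectures enumerate $L$.

If $L=N$, then almost surely $x\to\infty$. By the Borel–Cantelli lemma, almost surely every large number $z$ occurs among the first $h(z)$ examples. Thus $h(x)>n$ for all large $n$, and all late conjectures enumerate $N$. □

## 6 Remarks

The negative theorem of [2] might be attributed to the adversary's freedom to choose a distribution against each learner. Theorem 4 shows that this freedom is not needed. The sequence $U_{W_0},U_{W_1},\ldots$ is uniformly limit computable and assigns just one distribution to each language, yet its examples are worth no more than coin tosses. Together with Theorem 10, this shows that weakening either word in the hypothesis "uniformly computable" of Angluin's positive theorem can remove the entire benefit of random examples.

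Theorem 4 depends on learners being algorithms, as they are in [2]. A learner with an oracle for the values of $U$ could recover negative examples by the method of Example 13.

The proof that (a) implies (e) in Theorem 4 never examines what an index means. It therefore applies equally when the conjectures are decision procedures, or indices for finite variants of the target. The proof of Theorem 10 does use the fact that wrong conjectures can be refuted, and it uses approximations to $p$. We do not know whether that theorem holds with no loss in probability when $p$ is not limit computable.

## 7 Appendix

We prove Lemma 17 by adapting the permitting method of [7] to the construction of Lemma 8.

*Proof of Lemma 17.* Code strings by natural numbers, giving the empty string code $0$. Let $W_{e,s}$ and $V_{j,s}$ be the finite parts of $W_e$ and $V_j$ enumerated in $s$ steps. For $s=\infty$ they are the whole sets. For $k=\langle e,j\rangle$, a string $\gamma$, and $s\le\infty$, we use three terms.

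- $\gamma$ *meets* $k$ at $s$ if some initial segment of $\gamma^{W_{e,s}}$ lies in $V_{j,s}$.
- A *witness* for $(\gamma,k)$ at $s$ is a $W_{e,s}$-string $\rho$ with $\gamma^{W_{e,s}}\rho\in V_{j,s}$.
- $k$ is *open* for $\gamma$ at $s$ if there is a witness at $s$ but $\gamma$ does not meet $k$ at $s$.

For finite $s$, all three conditions are decidable.

Let $f(n)$ be the least $s$ such that the following hold for every $\gamma$ with code at most $n$ and every $k=\langle e,j\rangle\le n$:

1. $\gamma^{W_{e,s}}=\gamma^{W_e}$.
2. If $(\gamma,k)$ has a witness at $\infty$, then it has one at $s$.

To compute $f(n)$, we ask $K$ which entries of each $\gamma$ lie in $W_e$. For each way of replacing entries of $\gamma$ by $*$, we also ask whether the result followed by some $W_e$-string lies in $V_j$. These questions can be listed in advance from $n$, so $f\le_{wtt}K$.

For $\gamma$ and $k$ as above and any $s\ge f(n)$, every witness at $s$ is a witness at $\infty$. Moreover, if $k$ is open for $\gamma$ at $\infty$, then it is open at $s$.

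Let $A$ be array noncomputable. Choose $g\le_T A$ with $g(n)\ge f(n)$ for infinitely many $n$. We may assume that $g$ is strictly increasing.

Let $\gamma_0$ be empty. At stage $n$, select the least $k\le n$ that is open for $\gamma_n$ at $g(n)$. Take the witness $\rho$ at $g(n)$ for which $\gamma_n\rho$ has the least code. If that code is at most $n+1$, put $\gamma_{n+1}=\gamma_n\rho$. If it is larger, or if no $k$ is selected, put $\gamma_{n+1}=\gamma_n$. The construction is recursive in $A$, and $\gamma_n$ has code at most $n$.

Call $k$ *settled* if, for some $m$, it is not open for $\gamma_m$ at $\infty$.

We claim that a settled $k=\langle e,j\rangle$ is open for $\gamma_n$ at $g(n)$ for only finitely many $n$. Let $m$ be as in the definition. For large $n$ and $s=g(n)$, we have $\gamma_m^{W_{e,s}}=\gamma_m^{W_e}$. If $\gamma_m$ meets $k$ at $\infty$, then $\gamma_n$ meets $k$ at $s$ for all large $n$. Otherwise $(\gamma_m,k)$ has no witness at $\infty$. Write $\gamma_n=\gamma_m\delta$. A witness $\rho$ for $(\gamma_n,k)$ at $s$ would give the witness $\delta^{W_{e,s}}\rho$ for $(\gamma_m,k)$ at $\infty$, so there is none. This proves the claim.

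Now suppose some $k$ is not settled, and take the least such $k$. By the claim, we can choose $n\ge k$ with $g(n)\ge f(n)$, so large that no smaller number is open at any stage from $n$ on.

At each stage $n'\ge n$ with $\gamma_{n'}=\gamma_n$, we have $g(n')\ge f(n)$, so $k$ is selected. The set of witnesses only grows during these stages, so the least code of a string $\gamma_n\rho$ does not increase. Eventually it is at most $n'+1$, and the construction passes to $\gamma_n\rho$. This string meets $k$ at $\infty$, a contradiction. Hence every $k$ is settled.

Let $G=\bigcup_n\gamma_n$. Given $x$, take $W_e=N$, and let $V_j$ be the set of strings in which $x$ occurs. Witnesses at $\infty$ always exist for $\langle e,j\rangle$, so this number can be settled only by being met. Thus every $x$ occurs in $G$, and $G$ is a text for $N$, recursive in $A$.

Finally, that $\langle e,j\rangle$ is settled means that some initial segment of $G^{W_e}$ either lies in $V_j$ or is extended by no $W_e$-string in $V_j$. So $G$ is hereditarily generic. □

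## References

[1] D. Angluin. Inductive inference of formal languages from positive data. *Inform. Contr.*, 45:117–135, 1980.

[2] D. Angluin. *Identifying Languages From Stochastic Examples.* Technical report, Yale University, 1988.

[3] L. Bienvenu, S. Figueira, B. Monin, and A. Shen. Algorithmic identification of probabilities is hard. *J. Comput. Syst. Sci.*, 2018. arXiv:1405.5139.

[4] L. Blum and M. Blum. Toward a mathematical theory of inductive inference. *Inform. Contr.*, 28:125–155, 1975.

[5] J. Case and C. Lynes. Machine inductive inference and language identification. In *Proc. ICALP 82*, pages 107–115, 1982.

[6] M. Charikar, C. Pabbaraju, and A. Tewari. A characterization of list language identification in the limit. arXiv:2511.04103, 2025.

[7] R. Downey, C. Jockusch, and M. Stob. Array nonrecursive degrees and genericity. In *Computability, Enumerability, Unsolvability*, pages 93–104, Cambridge University Press, 1996.

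[8] L. Fortnow, W. Gasarch, S. Jain, E. Kinber, M. Kummer, S. Kurtz, M. Pleszkoch, T. Slaman, R. Solovay, and F. Stephan. Extremes in the degrees of inferability. *Ann. Pure Appl. Logic*, 66:231–276, 1994.

[9] M. Fulk. Prudence and other conditions on formal language learning. *Inform. Comput.*, 85:1–11, 1990.

[10] W. Gasarch and M. Pleszkoch. Learning via queries to an oracle. In *Proc. COLT*, 1989.

[11] E. M. Gold. Language identification in the limit. *Inform. Contr.*, 10:447–474, 1967.

[12] S. Jain and A. Sharma. Computational limits on team identification of languages. *Inform. Comput.*, 130:19–60, 1996.

[13] A. Kalavasis, A. Mehrotra, and G. Velegkas. On the limits of language generation: trade-offs between hallucination and mode collapse. In *Proc. STOC*, 2025. arXiv:2411.09642.

[14] M. Li and P. Vitányi. Learning simple concepts under simple distributions. *SIAM J. Comput.*, 20:911–935, 1991.

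[15] An. A. Muchnik. Lower limits of frequencies in computable sequences and relativized a priori probability. *Theory Probab. Appl.*, 32:513–514, 1987.

[16] D. Panigrahi, F. Wei, and I. Zhang. Language generation beyond adversarial examples. arXiv:2612.00881, 2026.

[17] L. Pitt. *Probabilistic Inductive Inference.* PhD thesis, Yale University, 1985.

[18] T. Slaman and R. Solovay. When oracles do not help. In *Proc. COLT*, 1991.

[19] P. Vitányi and N. Chater. Identification of probabilities. *J. Math. Psych.*, 2017. arXiv:1708.01611.
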